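\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fcal}{\mathcal{F}}

\begin{document}
\title{Adaptive threshold sampling without substitutability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive thresholds let a sample adjust to its data, but they make the sampled items dependent. The known conditions for treating them as fixed, such as substitutability, fail even for a union of two priority samples. We show that monotonicity and a scaling condition suffice, at a cost of a factor of two in the sampling rate. Every mergeable, scale-invariant sampling sketch has both properties. If its conditional inclusion probabilities are at least $t_i$, it can be thinned to an \emph{exactly independent} sample with probabilities $t_i/2$, and its Horvitz-Thompson estimator is the conditional expectation of the independent one. Every bound on an expected convex loss under independent sampling therefore transfers, including scalar and matrix Chernoff bounds. The thinning is a determinantal process built from the derivatives of the thresholds.

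The same determinants give a necessary and sufficient condition for ignoring the adaptivity in unbiased estimation. They also show that multi-objective priority samples can have positive covariances, contrary to their published analysis. These covariances inflate the variance of a sum by a factor of at most $3$, which is sharp.
\end{abstract}

\section{Introduction}
A sampling sketch must decide what to keep before it has seen all of the data. The usual solution gives each item a random priority and keeps the item if its priority is below a threshold computed from the other items. An analyst then weights each sampled item by the inverse of its conditional inclusion probability. Estimated sums are unbiased. Their accuracy, however, depends on the joint law of the weights, which is usually intractable.

Ting \cite{ting} asked when such adaptive thresholds can be treated as fixed ones, which yield independent (Poisson) samples. His main sufficient condition is \emph{substitutability}: lowering the priorities of sampled items must leave their thresholds unchanged. Two problems remain. First, the conclusion is about unbiasedness and does not address tail or uniform error bounds. Second, the condition is lost when samples are combined. In a union of two samples, an item kept by the first can set the threshold of the second. If the samples use different weights, two items can even set each other's thresholds.

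We address both problems for \emph{regular} thresholds. These are non-decreasing in the priorities and grow at most linearly when all priorities are scaled up. The class is closed under unions and intersections of samples, and it contains every mergeable, scale-invariant sketch (Theorem \ref{thm:merge}). Our main result, Theorem \ref{thm:thin}, couples any regular sample to a Poisson sample at half the rate, so that the adaptive estimator is a Rao-Blackwellization of the Poisson estimator. The result holds at every sample size and does not depend on the number or complexity of the thresholds.

The method is a change of variables. We show that a product of inverse probability weights becomes unbiased when it is multiplied by a Jacobian determinant (Theorem \ref{thm:det}). No correction is needed exactly when the dependence among the sampled items has no cycle (Corollary \ref{cor:cycle}). When there are cycles, the determinants can be read as the inclusion probabilities of a second sampling stage, and this stage cancels the dependence of the first.

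Our main application is to multi-objective samples. We give a counterexample to their published variance guarantee and prove the guarantee up to a factor of $3$. We also prove Chernoff bounds that hold for any number of objectives. Finally, we show that regular thresholds which converge can be replaced by their limits in Donsker theorems, with no VC condition on the thresholds.

\subsection{Related work}
A single bottom-$k$ or priority sample is well understood. Its weights are unbiased and uncorrelated \cite{dlt,ck08}, its variance is nearly optimal \cite{szegedy}, and its subset sums concentrate \cite{thorup}. Zero covariance extends to combined samples in which each item has one global weight \cite{ck09}. Ting \cite{ting} treats substitutable and sequential thresholds. For other rules he obtains unbiased estimators by recalibration, which lowers the thresholds and can discard sampled items.

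Unions of samples with different weights were studied by Cohen, Kaplan and Sen \cite{cks}, who measure accuracy by the sum of per-item variances. Cohen \cite[Theorem 4.1]{cohen} states a variance guarantee for subset sums whose proof takes the covariances to be zero. We return to it in section \ref{sec:multi}.

Several of our tools have precedents. Determinants appear in Ramer's change of variables on Wiener space \cite{ramer}. Nilpotence or the absence of cycles is a known sufficient condition for random transformations to preserve Wiener and Poisson measures \cite{uz,privault}. Our covariance formula is an analogue of the Skorohod isometry used there. Bounded variables whose products have the expectations of independent ones obey convex comparisons \cite{karagulyan}, which is essentially the cycle-free case of Theorem \ref{thm:thin}. Our contribution is the case with cycles. Determinantal thinning was used in \cite{bk} to create repulsion, whereas we use it to restore independence. The criterion we use for a nonsymmetric determinantal kernel appears in \cite[Proposition 2.3]{poinas}.

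\section{Sampling design and estimation}

\subsection{Priorities and thresholds}
Items $i\in[n]$ have independent priorities $R_i>0$ with CDFs $F_i$. Throughout, we assume that
\[
\ell_i(z):=\log F_i(e^z)\quad\text{is finite and concave on }\mathbb R .
\]
This covers priority sampling, sampling with exponential priorities, and Pareto sampling. Their CDFs are $\min\{1,w_ir\}$, $1-e^{-w_ir}$ and $w_ir/(1+w_ir)$.

Let $\eta_i(r)$ be the right derivative of $\ell_i$ at $\log r$. It is non-increasing, and it is positive exactly when $F_i(r)<1$. The density of $\log R_i$ is $F_i(e^z)\eta_i(e^z)$. We set $F_i(\infty)=1$, $\eta_i(\infty)=0$ and $F_i^{-1}(1)=\infty$.

A thresholding rule gives item $i$ a threshold $T_i=\tau_i(R)\in(0,\infty]$ that depends only on the other priorities $R_{-i}$ and on the data, which are fixed. Any $1$-substitutable rule of \cite{ting} can be written this way without changing its sample or weights. Define
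\[
Z_i=1(R_i<T_i),\qquad p_i=F_i(T_i),\qquad W_i=Z_i/p_i .
\]
The Horvitz-Thompson (HT) estimator of $\sum_i x_i$ is $\sum_i x_iW_i$. If $W_i'$ and $p_i'$ come from a second rule, integrating over $R_i$ gives
\begin{equation}\label{eq:basic}
\E(W_i\mid R_{-i})=1,\qquad
\E\big((W_i-W_i')^2\mid R_{-i}\big)=\left|\frac1{p_i}-\frac1{p_i'}\right| .
\end{equation}
In particular, $\Var W_i=\E(1/p_i-1)$. For fixed $t\in(0,1]^n$, we write
\[
W_i^t=1(F_i(R_i)<t_i)/t_i
\]
for the weights of a Poisson sample with inclusion probabilities $t$.

\subsection{Building and composing regular thresholds}
We call a rule \emph{regular} if, for every $i$ and every $c\ge1$,
\begin{equation}\label{eq:regular}
r\le c\,r'\text{ coordinatewise}\quad\Longrightarrow\quad \tau_i(r)\le c\,\tau_i(r').
\end{equation}
Equivalently, $\tau_i$ is non-decreasing and $\tau_i(cr)\le c\,\tau_i(r)$ for $c\ge1$.

Constants and the coordinates $r_j$ satisfy \eqref{eq:regular}. The property is preserved by positive multiples, sums, finite minima, order statistics and arbitrary suprema, and by fixing some of the coordinates. Thus the bottom-$k$ rule with weights $w$,
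\begin{equation}\label{eq:bottomk}
\tau_i^{w,k}(r)=w_i\cdot\big(k\text{th smallest of } r_j/w_j,\ j\ne i\big),
\end{equation}
is regular. Here an order statistic that does not exist is $\infty$. Any union or finite intersection of regular samples is also regular.

Regularity also follows from the way a sketch processes data. A \emph{record} is a pair $(i,r)$ of an item and a priority. A \emph{sampling sketch} $\sigma$ maps each finite set of records $D$ to a subset $\sigma(D)$. We require that, given just two records of the same item, it discards the one with the larger priority. The sketch is \emph{mergeable} if
\[
\sigma(D\cup D')=\sigma(\sigma(D)\cup\sigma(D')).
\]
It is \emph{scale-invariant} if it commutes with multiplying all priorities by a positive constant. Write $D_r=\{(j,r_j):j\in[n]\}$, and say that $i$ is kept at $r$ if $(i,r_i)\in\sigma(D_r)$.

\begin{theorem}[Mergeable sketches]\label{thm:merge}
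Let $\sigma$ be a mergeable, scale-invariant sampling sketch. Suppose that for each $i$ and $r_{-i}$, item $i$ is kept for some value of $r_i$. Then $\tau_i(r)=\sup\{u: i\text{ is kept at }(u,r_{-i})\}$ is regular, and almost surely the items kept at $R$ are those with $R_i<T_i$.
\end{theorem}
\begin{proof}
We use two standard properties of path-independent choice functions \cite{plott,am}. For $D'\subset D$,
\begin{enumerate}
\item[(a)] $\sigma(D)\cap D'\subset\sigma(D')$;
\item[(b)] if $\sigma(D)\subset D'$, then $\sigma(D')=\sigma(D)$.
\end{enumerate}
The first holds because $\sigma(D)\subset\sigma(D')\cup\sigma(D\setminus D')$. For the second, merging a set with itself gives $\sigma\circ\sigma=\sigma$, so $\sigma(D')=\sigma(\sigma(D)\cup D')=\sigma(\sigma(D)\cup\sigma(D'))=\sigma(D)$.

Let $r\le r'$ and $D=D_r\cup D_{r'}$. Applying (a) to two records of the same item gives $\sigma(D)\subset D_r$. Hence $\sigma(D)=\sigma(D_r)$ by (b).

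Suppose $r$ and $r'$ differ only at $i$, and $i$ is not kept at $r$. Then $\sigma(D)\subset D_{r'}$, and (b) shows that $i$ is not kept at $r'$. So the priorities at which $i$ is kept form an interval from $0$ to $\tau_i$. Suppose instead that $r_i=r_i'$ and $i$ is kept at $r$. Then (a) shows that it is kept at $r'$, so $\tau_i$ is non-decreasing. Scale invariance gives $\tau_i(cr)=c\,\tau_i(r)$.
\end{proof}

Evaluating the weights may require auxiliary records, just as a bottom-$k$ sample stores the $(k+1)$th priority.

\subsection{The dependency graph}
A regular $\tau_i$ is either finite everywhere or identically $\infty$. In the first case, $h_i(z)=\log\tau_i(e^{z_1},\dots,e^{z_n})$ is non-decreasing and $1$-Lipschitz in the maximum norm, as in \cite{ct}. By Rademacher's theorem the derivatives $A_{ij}=\partial_jh_i(\log R)$ exist almost surely. They satisfy
\[
A_{ij}\ge0,\qquad A_{ii}=0,\qquad \sum_jA_{ij}\le1 .
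\]
In the second case we put $h_i=\infty$ and $A_{ij}=0$. Define the matrices
\begin{equation}\label{eq:B}
B_{ij}=Z_i\,\frac{\eta_i(T_i)}{\eta_i(R_i)}\,A_{ij},\qquad J=\diag(W)(I-B).
\end{equation}
Since $\eta_i$ is non-increasing, $B$ is also non-negative with row sums at most $1$. The \emph{dependency graph} has an edge $i\to j$ when $B_{ij}>0$. For rules built from weighted order statistics of uniform priorities, $B_{ij}$ is simply the indicator that $i$ is sampled, $p_i<1$, and $j$ sets the threshold of $i$.

We often use the fact that the gradient of a Lipschitz function vanishes almost everywhere on each level set \cite{eg}. For example, replacing $\tau_i$ by $\max\{\tau_i,c\}$ almost surely multiplies row $i$ of $B$ by $1(T_i>c)$.

\begin{lemma}\label{lem:cycles}
Fix a non-negative matrix $B$ with zero diagonal and row sums at most $1$. Let each $i$ independently point to $j$ with probability $B_{ij}$, and to nothing with the remaining probability. For any vector $\beta$,
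\[
\det(I-\diag(\beta)B)=\E\prod_{\text{cycles }\gamma}\Big(1-\prod_{i\in\gamma}\beta_i\Big).
\]
In particular, $\det(I-B)\in[0,1]$, and it equals $1$ if and only if the graph of $B$ has no directed cycle.
\end{lemma}
\begin{proof}
The determinant is affine in each row of $B$, so we may assume that the pointers are deterministic. Their cycles are disjoint. The permutations that contribute to the determinant are products of these cycles, and a cycle $\gamma$ contributes the factor $-\prod_{i\in\gamma}\beta_i$. With $\beta=1$, the determinant is the probability that the pointers form no cycle.
\end{proof}

\subsection{Determinantal substitution}
For $\lambda\subset[n]$, let $B_\lambda$ and $J_\lambda$ denote principal submatrices. As in \cite{ting}, the recalibrated threshold $\tilde T_i^\lambda$ is the infimum of $\tau_i(r_\lambda,R_{-\lambda})$ over $r_\lambda$. We call $\lambda$ \emph{feasible} if $\tilde T^\lambda_i>0$ almost surely for all $i\in\lambda$. If the sample contains a bottom-$k$ sample with positive weights, every set of at most $k$ items is feasible.

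\begin{theorem}[Determinantal substitution]\label{thm:det}
For a regular rule and any $\lambda\subset[n]$,
\[
\E\det J_\lambda=\E\Big(\det(I-B_\lambda)\prod_{i\in\lambda}W_i\Big)\le1,
\]
with equality if $\lambda$ is feasible.
\end{theorem}
\begin{proof}
Condition on $R_{-\lambda}$ and regard each $h_i$ as a function of $z=\log R_\lambda$. Define a locally Lipschitz map $V$ on $\mathbb R^\lambda$ by
\[
V_i(z)=\exp\big(\ell_i(z_i)-\ell_i(h_i(z))\big)=F_i(R_i)/p_i,\qquad i\in\lambda .
\]
Up to an event of probability zero, the open set $\Omega=V^{-1}((0,1)^\lambda)$ is the event that all of $\lambda$ is sampled. We show that the expectation is the volume of $V(\Omega)$.

\emph{The Jacobian.} Almost everywhere on $\Omega$,
\[
\partial_jV_i=V_i\big(\eta_i(R_i)\delta_{ij}-\eta_i(T_i)A_{ij}\big)=F_i(R_i)\eta_i(R_i)\,J_{ij}.
\]
The chain rule is valid because $\ell_i$ has only countably many points of non-differentiability, and $\nabla h_i=0$ almost everywhere on their preimage. The factor $F_i(R_i)\eta_i(R_i)$ is the density of $z_i$. Also $\det J_\lambda\ge0$ by Lemma \ref{lem:cycles}. The area formula \cite{eg} therefore gives
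\begin{equation}\label{eq:area}
\E(\det J_\lambda\mid R_{-\lambda})=\int_\Omega|\det DV|\,dz=\int_{(0,1)^\lambda}N(v)\,dv,
\end{equation}
where the measurable function $N(v)$ counts the solutions of $V(z)=v$.

\emph{There is at most one solution for almost every $v$.} We claim that for $z,z'\in\Omega$,
\begin{equation}\label{eq:order}
V_i(z)<V_i(z')\text{ for all }i\quad\Longrightarrow\quad z_i<z_i'\text{ for all }i .
\end{equation}
Otherwise $d=\max_j(z_j-z_j')\ge0$. Let $i$ attain the maximum. Regularity gives $h_i(z)\le h_i(z')+d$. Since $z_i'<h_i(z')$ and $\ell_i$ is non-decreasing and concave,
\[
\log V_i(z)\ge\ell_i(z_i'+d)-\ell_i(h_i(z')+d)\ge\ell_i(z_i')-\ell_i(h_i(z'))=\log V_i(z'),
\]
a contradiction.

Now let $v$ range over a line parallel to $(1,\dots,1)$. If $N(v)\ge2$, choose a coordinate in which two solutions differ and a rational number strictly between their values. By \eqref{eq:order}, different $v$ on the line cannot yield the same coordinate and rational. So each line contains only countably many such $v$. By Fubini's theorem $N\le1$ almost everywhere, which proves the inequality.

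\emph{There is a solution if $\lambda$ is feasible.} In that case each $h_i$, $i\in\lambda$, is bounded below. For $v\in(0,1)^\lambda$, the map
\[
z\mapsto\Big(\log F_i^{-1}\big(v_iF_i(e^{h_i(z)})\big)\Big)_{i\in\lambda}
\]
is then continuous and takes values in a compact box. By Brouwer's theorem it has a fixed point, which solves $V(z)=v$. Hence $N=1$ almost everywhere in \eqref{eq:area}.
\end{proof}

This determines exactly when regular thresholds can be substituted into the pseudo-HT estimators of \cite{ting}, and how to correct these estimators otherwise.

\begin{corollary}\label{cor:cycle}
Suppose the rule is regular and every set of at most $d$ items is feasible. For any coefficients $g_\lambda$, the estimator
\[
\sum_{|\lambda|\le d}g_\lambda\,\det(I-B_\lambda)\prod_{i\in\lambda}W_i
\]
is unbiased for $\sum_{|\lambda|\le d}g_\lambda$. The estimator without the determinants is unbiased for all choices of $g$ if and only if the dependency graph almost surely has no directed cycle of length at most $d$.
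\end{corollary}
\begin{proof}
The first claim is Theorem \ref{thm:det}. The same theorem gives
\[
\E\prod_{i\in\lambda}W_i-1=\E\Big(\big(1-\det(I-B_\lambda)\big)\prod_{i\in\lambda}W_i\Big).
\]
By Lemma \ref{lem:cycles}, the integrand is non-negative. It is positive exactly when all of $\lambda$ is sampled and $\lambda$ contains a cycle. Every item on a cycle is sampled, so the second claim follows.
\end{proof}

\subsection{Thinning to a Poisson sample}
Cycles make the weights positively correlated. Keeping each item independently with probability proportional to $W_i$ would preserve these correlations. Our main result removes them by a repulsive thinning.

\begin{theorem}[Poisson subsample]\label{thm:thin}
Consider a regular rule and any fixed $t\in(0,1]^n$. Let $G$ be the event that $p_i\ge t_i$ for all $i$. Put $s_i=t_i/2$ if $t_i<1$, and $s_i=1$ if $t_i=1$. There is a random set $Q\subset[n]$, defined jointly with $R$, such that
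\begin{enumerate}
\item[(i)] the events $\{i\in Q\}$ are mutually independent, with probabilities $s_i$;
\item[(ii)] almost surely on $G$, the set $Q$ is contained in the sample and
\[
W_i=\E\big(1(i\in Q)/s_i\;\big|\;R\big)\quad\text{for all }i .
\]
\end{enumerate}
Moreover, for every convex $\Phi:\mathbb R^n\to[0,\infty)$,
\begin{equation}\label{eq:convex}
\E\big(\Phi(W)\,1_G\big)\le\E\,\Phi(W^s).
\end{equation}
If the dependency graph is almost surely acyclic, all of this holds with $s=t$.
\end{theorem}
\begin{proof}
Replace $\tau_i$ by $\max\{\tau_i,F_i^{-1}(t_i)\}$. This preserves regularity, adds no edges, and almost surely leaves $W$ unchanged on $G$. Since $\Phi\ge0$, we may thus assume that $p_i\ge t_i$ always. Every set is then feasible.

Let $K=\diag(s)J$. Its diagonal entries are $q_i=s_iW_i$. If $t_i<1$, then $q_i\le1/2$. If $t_i=1$, then $q_i=1$ and row $i$ of $B$ is zero. In both cases,
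\begin{equation}\label{eq:dominant}
\sum_{j\ne i}|K_{ij}|=q_i\sum_jB_{ij}\le\min\{q_i,1-q_i\}.
\end{equation}
For $\nu\subset[n]$, let $H^\nu$ take its $i$th row from $K$ if $i\in\nu$ and from $I-K$ otherwise. Put $\mu_R(\nu)=\det H^\nu$.

By \eqref{eq:dominant}, $H^\nu+\theta I$ is strictly diagonally dominant, and hence invertible, for all $\theta>0$. Its determinant is positive for large $\theta$, so $\mu_R(\nu)\ge0$ by continuity. The two choices for a row add up to a row of $I$. Linearity of the determinant in each row therefore gives
\[
\sum_{\nu\supset\lambda}\mu_R(\nu)=\det K_\lambda\qquad\text{for all }\lambda\subset[n].
\]
Taking $\lambda=\emptyset$ shows that $\mu_R$ is a probability distribution. Given $R$, draw $Q$ from it. By Theorem \ref{thm:det},
\[
\Pr(\lambda\subset Q)=\E\det K_\lambda=\Big(\prod_{i\in\lambda}s_i\Big)\E\det J_\lambda=\prod_{i\in\lambda}s_i ,
\]
which proves (i). Next, $\Pr(i\in Q\mid R)=s_iW_i$, and this is zero for unsampled items. This proves (ii). The conditional Jensen inequality gives \eqref{eq:convex}.

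If the graph is acyclic, only the identity permutation contributes to $\det H^\nu$. Non-negativity then requires only $q_i\le1$, which holds with $s=t$.
\end{proof}

For example, suppose two sampled items satisfy $B_{ij}=B_{ji}=1$. Then $\det K_{\{i,j\}}=0$, so the thinning never keeps both. This exactly offsets their positive correlation.

The thinning never has to be carried out. It shows that the usual HT estimator is already as accurate as a Poisson estimator. For any collection $\mathcal X\subset\mathbb R^n$ of queries, $\Phi$ may be a non-negative, increasing convex function of the worst error $\sup_{x\in\mathcal X}|\sum_ix_i(W_i-1)|$. Moment and exponential moment bounds on uniform errors thus transfer unchanged. Section \ref{sec:multi} shows how to choose $t$ so that $G$ fails with exponentially small probability.

\subsection{Variance of the HT estimator}
For second moments no lower bound on the thresholds is needed, and we can find the best constant.

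\begin{lemma}\label{lem:cov}
For a regular rule and $i\ne j$, if $W_i$ and $W_j$ have finite variance, then
\[
\Cov(W_i,W_j)=\E\,C_{ij}\ge0,\qquad\text{where } C_{ij}=W_iW_jB_{ij}B_{ji}.
\]
\end{lemma}
\begin{proof}
Let $W'$ be the weights for the thresholds $\max\{T_i,\epsilon\}$. They are bounded. Theorem \ref{thm:det} with $\lambda=\{i,j\}$ gives $\E W_i'W_j'-1=\E\big(C_{ij}1(T_i>\epsilon,\,T_j>\epsilon)\big)$. As $\epsilon\downarrow0$, the right side increases to $\E C_{ij}$. By \eqref{eq:basic} and dominated convergence, $W_i'\to W_i$ and $W_j'\to W_j$ in $L_2$.
\end{proof}

When the variances are finite, $\sum_ix_i^2W_i(W_i-1)+\sum_{i\ne j}x_ix_jC_{ij}$ is therefore an unbiased estimator of the variance of the HT estimator. Its first sum is the usual estimator for fixed thresholds.

\begin{theorem}[Variance inflation]\label{thm:var}
For a regular rule, any $x\in\mathbb R^n$ and any $t\in(0,1]^n$,
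\begin{align}
\Var\Big(\sum_ix_iW_i\Big)&\le3\sum_ix_i^2\Var W_i,\label{eq:three}\\
\E\Big(\sum_ix_i(W_i-W_i^t)\Big)^2&\le5\sum_ix_i^2\,\E\left|\frac1{p_i}-\frac1{t_i}\right|.\label{eq:five}
\end{align}
The constant $3$ is best possible, even for unions of priority samples.
\end{theorem}
\begin{proof}
Put $y_i=1/p_i-1/t_i$. Let $\kappa=1$ if $t=(1,\dots,1)$, in which case $W^t_i=1$ and $y_i\ge0$. Let $\kappa=2$ otherwise. We prove \eqref{eq:five} with the constant $1+2\kappa$, which gives both inequalities. We may restrict the sums to items with $x_i\ne0$ and assume that the right side is finite.

For $i\ne j$, conditioning on $R_{-i}$ gives $\E W_iW_j^t=1$. By \eqref{eq:basic} and Lemma \ref{lem:cov}, the left side of \eqref{eq:five} is
\begin{equation}\label{eq:expand}
\sum_ix_i^2\,\E|y_i|+\sum_{i\ne j}x_ix_j\,\E C_{ij}.
\end{equation}
We charge each cycle of length two to one of its items. When $\eta_i(T_i)>0$, define
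\[
a_{ij}=\frac{\eta_j(R_j)}{\eta_i(T_i)},\qquad E_{ij}=\big\{|x_jy_j|\le a_{ij}|x_iy_i|\big\}.
\]
If $C_{ij}>0$, then $a_{ij}$ and $a_{ji}$ are defined and both items are sampled. Hence $a_{ij}a_{ji}\ge1$. At least one of $E_{ij}$ and $E_{ji}$ must then hold, since otherwise $|x_jy_j|>a_{ij}a_{ji}|x_jy_j|$.

Fix $R_{-i}$. This fixes $p_i$, $y_i$, $a_{ij}$ and $A_{ij}$. As a function of $z_i=\log R_i$, the quantity $y_j$ is non-increasing and locally Lipschitz, with $|\partial_iy_j|=\eta_j(T_j)A_{ji}/p_j$ almost everywhere. Multiplying $C_{ij}$ by the density of $z_i$ gives
\[
C_{ij}\,F_i(R_i)\eta_i(R_i)=Z_iZ_j\,\frac{F_i(R_i)}{p_i}\,\frac{A_{ij}}{a_{ij}}\,|\partial_iy_j|\le\frac{A_{ij}}{a_{ij}}\,|\partial_iy_j| .
\]
On $E_{ij}$, the monotone function $y_j$ lies in a fixed interval of length $\kappa a_{ij}|x_iy_i|/|x_j|$. Integrating over $z_i$ yields
\[
|x_ix_j|\,\E\big(C_{ij}1_{E_{ij}}\mid R_{-i}\big)\le\kappa\,x_i^2|y_i|A_{ij}.
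\]
Since $C_{ij}=C_{ji}$ and $\sum_jA_{ij}\le1$, the second sum in \eqref{eq:expand} is at most $2\kappa\sum_ix_i^2\E|y_i|$. Sharpness is proved in section \ref{sec:example}.
\end{proof}

\subsection{Limits of the comparison}\label{sec:limits}
Both examples below use $\mathit{Uniform}(0,1)$ priorities.

\emph{Mergeability alone is not enough.} Let $n=4k$. A sketch keeps every item until $k$ items have priority below $1/4$, and from then on keeps those with priority below $1/2$. It is mergeable. Its threshold $T_i$ is $1$ if fewer than $k$ other priorities are below $1/4$, and $1/2$ otherwise. This rule is non-decreasing and has $\sum_i\Var W_i\le n$. With probability of order $n^{-1/2}$, exactly $k$ priorities are below $1/4$. The conditional mean of $\sum_iW_i$ is then $3k$ rather than $4k$. So its variance is at least of order $n^{3/2}$, and neither \eqref{eq:convex} nor \eqref{eq:three} holds with any constant factor.

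\emph{Some loss in the sampling rate is necessary.} Fix a scalar $t\in(0,1)$ and $1<M<2$. Consider the regular rule $T_i=\max\{t,M\min_{j\ne i}R_j\}$, and put $a=t/M$. Then
\[
\sum_i\E\Big(\frac1t-\frac1{p_i}\Big)\le\frac{nM}{t^2}\,\E\big(\min_{j\ne1}R_j-a\big)_+=\frac{M(1-a)^n}{t^2}.
\]
All priorities exceed $a$ with probability $(1-a)^n$. Given this event, the two smallest tend to $a$ in probability as $n\to\infty$. They then form a cycle, and their weights tend to $1/t$. By Lemma \ref{lem:cov}, the covariances sum to at least $(2-o(1))(1-a)^n/t^2$. Hence $\Var\sum_iW_i>n(1/t-1)$ for large $n$, and Theorem \ref{thm:thin} fails with $s=t$.

\section{Applications and sampling designs}

\subsection{Multi-objective samples}\label{sec:multi}
Let the priorities be $\mathit{Uniform}(0,1)$. A multi-objective priority sample \cite{cks,cohen} is the union of the samples \eqref{eq:bottomk} over a finite or infinite family of objectives $(w,k)$. Its threshold $\sup_{(w,k)}\tau_i^{w,k}$ is regular. The union is meant to answer each query about as well as the best dedicated sample. The next result shows that it does, whatever the other objectives are. We state it for positive $w$. Items of weight zero can be removed by conditioning on their priorities.

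\begin{corollary}\label{cor:multi}
Let $\tau$ be regular with $\tau_i\ge\tau_i^{w,k}$ for all $i$, where $k\ge2$, $w_i>0$ and $\sum_iw_i=1$.
\begin{enumerate}
\item[(i)] For every $x$, the variance of $\sum_ix_iW_i$ is at most $3$ times the variance of the HT estimator from the dedicated sample $\tau^{w,k}$.
\item[(ii)] Let $X_i$ be positive semidefinite $d\times d$ matrices with invertible sum $S$, and suppose $X_i\preceq Lw_iS$ for all $i$. For $0<\epsilon<1$,
\[
(1-\epsilon)S\preceq\sum_iW_iX_i\preceq(1+\epsilon)S
\]
with probability at least $1-2d\,e^{-\epsilon^2k/(12L)}-e^{-k/6}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The dedicated weights have finite variances and zero covariances \cite{dlt}. Raising a threshold lowers $\Var W_i=\E(1/p_i-1)$. So (i) follows from \eqref{eq:three}.

For (ii), take $t_i=\min\{1,kw_i/2\}$ in Theorem \ref{thm:thin}. The event $G$ can fail only if the number $N$ of items with $R_j<kw_j/2$ is at least $k$. Hence
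\[
\Pr(G^c)\le2^{-k}\,\E2^N\le2^{-k}e^{k/2}\le e^{-k/6}.
\]
Put $Y_i=S^{-1/2}X_iS^{-1/2}$ and $b=4L/k$. If $t_i<1$, then $W_i^sY_i\preceq bI$. If $t_i=1$, then $W_i^sY_i$ is deterministic and can be split into equal pieces of norm at most $b$. For independent positive semidefinite matrices with norms at most $b$ whose sum $Y$ has mean $I$, Tropp \cite{tropp} shows that
\[
\E\tr e^{\theta Y}\le d\exp\big((e^{\theta b}-1)/b\big)\qquad\text{for all real }\theta .
\]
The function $\Phi(W)=\tr\exp(\theta\sum_iW_iY_i)$ is convex, so the same bound holds for $\E(\Phi(W)1_G)$. Markov's inequality with $\theta=b^{-1}\log(1\pm\epsilon)$ bounds the probability of each tail, intersected with $G$, by $d\,e^{-\epsilon^2/(3b)}$.
\end{proof}

For a subset that holds a fraction $q$ of the weight, take $d=1$ and $L=1/q$. Its weight is estimated to relative error $\epsilon$ with probability $1-\delta$ when $k$ is of order $\log(1/\delta)/(q\epsilon^2)$. No union bound over the objectives is needed.

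\subsubsection{Example: positive covariances}\label{sec:example}
Fix $2\le k<n$ and $M>1$. Use $n+1$ objectives of size $k$. One has uniform weights. Each of the others gives one item weight $M$ and the rest weight $1$. Then $T_i$ is $M$ times the $k$th smallest of the other priorities.

The only possible cycle joins the items with priorities $R_{(k)}$ and $R_{(k+1)}$. It is present when $R_{(k+1)}<\min\{MR_{(k)},1/M\}$. The ratio $R_{(k)}/R_{(k+1)}$ has density $ku^{k-1}$ and is independent of $R_{(k+1)}$. Lemma \ref{lem:cov} gives
\begin{equation}\label{eq:example}
\sum_{i\ne j}\Cov(W_i,W_j)=\frac{2k(1-M^{1-k})}{(k-1)M^2}\;\E\,\frac{1(R_{(k+1)}<1/M)}{R_{(k+1)}^2}.
\end{equation}

First let $n=k+1$. The expectation in \eqref{eq:example} is $(k+1)M^{1-k}/(k-1)$, and
\[
\Var W_i=\int_0^{1/M}\Big(\frac1{Mu}-1\Big)ku^{k-1}\,du=\frac{M^{-k}}{k-1}.
\]
With $M=k^{1/(k-1)}$ we obtain
\[
\frac{\Var\sum_iW_i}{\sum_i\Var W_i}=1+2k^{-1/(k-1)}\longrightarrow3\qquad\text{as }k\to\infty .
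\]
This completes the proof of Theorem \ref{thm:var}. Already for $n=3$ and $k=M=2$, each variance is $1/4$ and each covariance is $1/8$. The fixed-threshold variance estimator then reports half of the true variance on average.

Next fix $k$ and $M$ and let $n\to\infty$. The reciprocal of the $k$th smallest of $n-1$ uniforms has mean $(n-1)/(k-1)$, and $\E R_{(k+1)}^{-2}=n(n-1)/(k(k-1))$. Truncation at $1/M$ changes these means by $O(1)$, so
\[
\frac{k-1}{n^2}\,\Var\sum_iW_i\longrightarrow\frac1M+\frac{2(1-M^{1-k})}{(k-1)M^2}.
\]
At $M=1$ the limit has value $1$ and derivative $1$. For $M$ slightly above $1$ and large $n$, the coefficient of variation therefore exceeds $1/\sqrt{k-1}$, the bound stated in \cite[Theorem 4.1]{cohen}. Adding objectives can make an estimate worse, and Corollary \ref{cor:multi} limits how much worse.

\subsection{Multi-stratified samples, merges and variable item sizes}
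Suppose that a regular rule compares all priorities on one scale, so that each $T_i$ is always one of the other priorities or one of finitely many constants. By the level set property, an edge $i\to j$ almost surely implies $R_i<T_i=R_j$. The graph is then acyclic. No determinants are needed in Corollary \ref{cor:cycle}, and Theorem \ref{thm:thin} holds with no loss in rate.

This covers the memory budget rule of \cite{ting} for items of variable size. It also covers the merges of \cite{ck09}, multi-stratified samples with $k$ items per stratum, and all finite unions and intersections of these. Multi-stratified samples are described as substitutable in \cite{ting}. They need not be, since an item sampled through one stratum can set the threshold of another. Corollary \ref{cor:cycle} shows that the intended conclusion is nevertheless correct for estimators of degree at most $k$.

\subsection{Confidence bounds from the sample alone}
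The determinants also give a confidence bound that needs no lower bound on the thresholds and no derivatives.

\begin{corollary}
Consider a regular rule and values $x_i\ge0$. Fix $\theta>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,
\[
\sum_ix_i\ \ge\ \frac1\theta\Big(\sum_i\log(1+\theta x_iW_i)-2\log\frac1\alpha\Big).
\]
\end{corollary}
\begin{proof}
Let $b_i=\theta x_i/2$ and $\beta_i=b_iW_i/(1+b_iW_i)$. For any cycle $\gamma$ and two of its items $j,l$,
\[
1-\prod_{i\in\gamma}\beta_i\ge1-\beta_j\beta_l\ge\sqrt{(1-\beta_j^2)(1-\beta_l^2)}\ge\prod_{i\in\gamma}\sqrt{1-\beta_i^2}.
\]
Lemma \ref{lem:cycles} thus gives
\[
\det(I+\diag(b)J)=\det(I-\diag(\beta)B)\prod_i(1+b_iW_i)\ge\prod_i\sqrt{1+\theta x_iW_i}.
\]
Expand the left side in principal minors. By Theorem \ref{thm:det}, its mean is at most $\prod_i(1+b_i)\le\exp(\theta\sum_ix_i/2)$. Markov's inequality completes the proof.
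\end{proof}

For a Poisson sample, Markov's inequality applied to $\prod_i(1+\theta x_iW_i)$ gives the same bound with $\log(1/\alpha)$ in place of $2\log(1/\alpha)$.

\section{Asymptotic behavior}
The constant factors disappear when the thresholds converge. The asymptotic theory of \cite{ting} requires the thresholds to lie in a VC-class of functions of a data point. Regularity can replace that condition. Inequality \eqref{eq:five} controls each query, and Theorem \ref{thm:thin} supplies asymptotic equicontinuity.

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$. For each $n$, a regular rule is chosen as an arbitrary measurable function of $X_1,\dots,X_n$. Fix a measurable function $t$ with $0<t_0\le t(x)\le1/2$ and constants $c_n\in(0,1]$ with $nc_n\to\infty$. Put $t_i=c_nt(X_i)$. This allows both linear and sublinear sample sizes.

\begin{theorem}
Suppose $\max_{i\le n}|p_i/t_i-1|\to0$ in probability. For every countable $P$-Donsker class $\fcal$ with a square integrable envelope,
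\[
\sqrt{nc_n}\;\sup_{f\in\fcal}\Big|\frac1n\sum_{i=1}^n(W_i-W_i^t)f(X_i)\Big|\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}
\begin{proof}
Choose $\delta_n\le1/2$ tending to $0$ so slowly that $\max_i|p_i/t_i-1|\le\delta_n$ with probability tending to $1$. Truncating thresholds above and below preserves regularity, so we may assume that this bound always holds. Let $\Delta_n(f)=\sqrt{c_n/n}\sum_i(W_i-W_i^t)f(X_i)$. Applying \eqref{eq:five} conditionally on the data gives
\[
\E\Delta_n(f)^2\le10\,\delta_nPf^2/t_0\longrightarrow0 .
\]

Let $\|\cdot\|_\epsilon$ denote the supremum of the absolute value over differences $g=f-f'$ of members of $\fcal$ with $Pg^2<\epsilon^2$. Put
\[
\omega_m(\epsilon)=\E\Big\|m^{-1/2}\sum_{i\le m}(g(X_i)-Pg)\Big\|_\epsilon,\qquad\omega_0=0 .
\]
Our assumptions on $\fcal$ imply that it is totally bounded in $L_2(P)$ and that $\lim_{\epsilon\to0}\limsup_m\omega_m(\epsilon)=0$ \cite[Corollary 2.3.12]{vw}.

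Both $p_i$ and $t_i$ are at least $2s$, where $s=c_nt_0/4$. Apply \eqref{eq:convex} to $W$ and to $W^t$, conditionally on the data. With independent $\xi_i\sim\mathit{Bernoulli}(s)$ and $N=\sum_{i\le n}\xi_i$, this gives
\begin{align*}
\E\|\Delta_n\|_\epsilon&\le2\sqrt{c_n/n}\;\E\Big\|\sum_i(\xi_i/s-1)g(X_i)\Big\|_\epsilon\\
&\le2\sqrt{c_n/n}\,\Big(\frac{\E(\sqrt N\,\omega_N(\epsilon))}s+\sqrt n\,\omega_n(\epsilon)+\epsilon\sqrt{n/s}\Big).
\end{align*}
The second line writes $g=(g-Pg)+Pg$ and conditions on $\xi$. Now $\E(\sqrt N\omega_N)\le(ns\,\E\omega_N^2)^{1/2}$. Also $N\to\infty$ in probability, and $\omega_m(\epsilon)$ is bounded in $m$ for small $\epsilon$. Hence $\lim_{\epsilon\to0}\limsup_n\E\|\Delta_n\|_\epsilon=0$. Pointwise convergence on a finite $\epsilon$-net of $\fcal$ completes the proof.
\end{proof}

The adaptive and fixed-threshold HT processes therefore have the same weak limits at the scale $\sqrt{nc_n}$.

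\section{Future work and conclusion}
A regular adaptive sample is at least as accurate, for every convex loss, as a Poisson sample at half of any rate that its thresholds guarantee. Regularity is easy to check, survives composition, and is automatic for mergeable, scale-invariant sketches. Such samples can therefore be combined freely and analyzed with the bounds already known for independent sampling.

Some questions remain. The variance factor $3$ is sharp. For the rate in Theorem \ref{thm:thin}, we have shown only that a factor of $2$ suffices and that a factor of $1$ does not. Our results use one random priority per item, so they do not cover unions of independently seeded samples. We have also not treated the sliding window, top-$k$ and variance sized samplers of \cite{ting}, whose thresholds need not be regular.

\end{document}
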